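\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\nll}{\mathrm{nll}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\be}{\mathbf{e}}

\title{Relative Entropy Is the Only Evaluable Invariant:\\ A Classification of Metrics for Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

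\begin{document}
\maketitle

\begin{abstract}
Generative models are usually compared by their perplexity on held-out data, which ranks them by KL divergence from the ground truth. Many other metrics have been proposed, and Aiyer, Mansour, Moran and Shao asked which of them a finite test set can evaluate. We study this question for all metrics that are \emph{invariant} under lossless re-encoding of the data. This class contains every divergence that satisfies the data-processing inequality. We assume no continuity, convexity, additivity or functional form.

We exclude rare events by bounding likelihood ratios, and let $N$ be the size of the domain. We prove that an invariant metric can be evaluated to arbitrary precision from $o(\sqrt N)$ samples if and only if it is a continuous monotone function of KL divergence. In that case perplexity evaluates it with a sample size independent of $N$. This is the first level of a hierarchy. The only possible sample exponents below $1$ are $0,\frac12,\frac23,\frac34,\dots$, and a metric with exponent $1-1/k$ must be a function of the R\'enyi divergences of orders $1,\dots,k$. The proof rests on a scissors-congruence theorem for likelihood-ratio distributions.
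\end{abstract}

\section{Introduction}

A held-out test set is used to decide which of two generative models is closer to the ground truth. The answer depends on what ``closer'' means. The candidates include KL divergence, total variation (TV), Hellinger distance, Jensen--Shannon divergence, R\'enyi divergences, and any truncation or combination of these. In practice, models with tractable likelihoods are mostly compared by perplexity, which targets KL divergence.

\citet{amms} introduced \emph{evaluability} to examine such choices. A metric is strongly evaluable if a finite sample identifies the better of two known models up to an arbitrarily small additive error. It is weakly evaluable if a constant multiplicative error is also allowed. For bounded integral probability metrics (IPMs) there is now a complete dichotomy \citep{amms,ammsw}. For metrics that compare probabilities directly, the results concern particular metrics and are mostly negative. KL divergence fails because one rare event can dominate it, and TV is only weakly evaluable. It remains possible that the right metric has simply not been found. We therefore ask:

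\begin{center}
\textbf{Among all metrics that compare a model's probabilities with those of\\ the ground truth, which ones can a test set evaluate?}
\end{center}

We make the question precise in two steps. First, we consider every \emph{invariant} metric. Such a metric is unchanged when outcomes are renamed, or when the same random padding is appended to real and generated data. We assume nothing else about it. Second, we remove the known obstacle of rare events. Both models are promised to be within a constant factor $B$ of the ground truth at every point, and the sample size may depend on $B$ in any way. What remains is the dependence on the domain size $N$, which for text is exponential in the document length.

Under this promise, perplexity evaluates KL divergence with a sample size independent of $N$. Our main result is the converse. Apart from monotone rescalings of KL divergence, \emph{every} invariant metric needs $\Omega(\sqrt N)$ samples for strong evaluation. We also determine what becomes possible with more data.

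\paragraph{Our Contributions}
Table~\ref{tab:summary} lists the results. We write $D_\alpha$ for the R\'enyi divergence of order $\alpha$, so that $D_1$ is KL divergence.

\begin{table}[t]
\centering
\caption{Samples needed for strong evaluation. Upper bounds hold for every fixed accuracy and ratio bound, and lower bounds hold for some fixed choice of both. ``Nearly linear'' means a lower bound $\Omega(N^{1-\gamma})$ in this sense for each $\gamma>0$.}
\label{tab:summary}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|p{7.6cm}|p{7.6cm}|}
\hline
\textbf{Invariant Metric} & \textbf{Sample Complexity}\\
\hline
Continuous monotone function of $D_1$ & $O(1)$, by perplexity (Theorem~\ref{thm:perplexity})\\
\hline
Any other metric & $\Omega(\sqrt N)$ (Theorem~\ref{thm:perplexity})\\
\hline
Any metric not determined by $D_1,\dots,D_k$ & $\Omega(N^{1-1/(k+1)})$ (Theorems~\ref{thm:taxonomy} and~\ref{thm:classification})\\
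\hline
$\varphi$-divergence with $\varphi(r)=a\,r\log r+P(r)$, where $P$ is a polynomial of degree $k\ge2$ & $\Theta(N^{1-1/k})$ (Corollary~\ref{cor:phi})\\
\hline
TV, Hellinger, Jensen--Shannon, reverse KL & Nearly linear (Corollary~\ref{cor:phi})\\
\hline
$D_\alpha$, even if any constant approximation factor is allowed & $\Theta(N^{1-1/\alpha})$ for integer $\alpha$; nearly linear otherwise (Theorem~\ref{thm:renyi})\\
\hline
\end{tabular}
\end{table}

\begin{itemize}
\item \textbf{Uniqueness of Perplexity.} The invariant metrics that are strongly evaluable from $o(\sqrt N)$ samples are exactly the continuous monotone functions of KL divergence. Without the ratio bound, no nontrivial invariant metric is strongly evaluable.

\item \textbf{Classification at Every Sample Exponent.} An invariant metric that is strongly evaluable from $O(N^{1-1/k})$ samples is a continuous function of $D_1,\dots,D_k$. Continuity is part of the conclusion. If the metric improves whenever the model is moved toward the ground truth, we obtain an exact characterization: the ranking must be determined by the population perplexity ratio of the two models and their divergences $D_2,\dots,D_k$.

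\item \textbf{A Taxonomy of Sample Complexities.} No invariant metric has a rate strictly between $N^{1-1/k}$ and $N^{1-1/(k+1)}$. For continuous metrics the same holds for weak evaluation with any fixed factor.

\item \textbf{R\'enyi Divergences Without Rare Events.} We find the sample exponent of $D_\alpha$ for every $\alpha\in(0,\infty)$, and show that no constant approximation factor lowers it.
\end{itemize}

\subsection{Related Work}

\paragraph{Evaluability and Hypothesis Selection}
The framework is due to \citet{amms}, and \citet{ammsw} extend their dichotomy from binary to real-valued IPMs. For TV, the factor $3$ goes back to \citet{yatracos} and was shown to be optimal by \citet{bkm}. \citet{modak} prove a lower bound on the factor for Hellinger distance. We borrow from \citet{bkm} the idea of hiding a random perturbation in the ground truth so that the two candidates can exchange roles undetected.

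\paragraph{Characterizations of KL Divergence}
The closest result is due to \citet{gao}. They show that KL is the only $\varphi$-divergence with $\varphi\in C^1$ for which the difference between two models is exactly the expectation of a function of those models. Their statement concerns one family of metrics and one kind of estimator. Ours concerns all invariant metrics and all algorithms, and the algorithm only has to find the \emph{sign} of the difference. Other characterizations start from local proper scoring rules \citep{bernardo}, Bregman divergences \citep{jiao}, or composition laws \citep{baez}. \citet{mpst} show that additive data-processing divergences are mixtures of R\'enyi divergences. We replace such algebraic assumptions by a bound on the sample size. This point of view, and our title, are modelled on the theorem of \citet{ow} that entropy is the only finitely observable isomorphism invariant of ergodic processes.

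\paragraph{Estimating Symmetric Properties}
Moment-matching lower bounds and collision estimators are standard in distribution testing \citep{rrss,valiant}. The exponents $1-1/k$, and the contrast between integer and non-integer orders, are known for \emph{estimating} R\'enyi entropy \citep{aost}; see \citet{skorski} for R\'enyi divergence. Lemmas~\ref{lem:lower} and~\ref{lem:upper} adapt these techniques. Hardness of estimation does not imply hardness of ranking, as KL divergence shows. The main new step is to derive the form of the metric from the ability to rank alone.

\section{Problem Setup}

Domains are finite unless stated otherwise. We write $p$ for the ground truth and $q,q_1,q_2$ for models. A pair $(q,p)$ is \emph{$B$-bounded} if $q(x)/B\le p(x)\le Bq(x)$ for all $x$. It is \emph{bounded} if this holds for some $B$, that is, if $q$ and $p$ have the same support. An \emph{instance} is a triple $(q_1,q_2,p)$ in which both pairs $(q_i,p)$ are bounded. It is $B$-bounded if both pairs are.

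\begin{definition}[Invariant Metric]
An \emph{evaluation metric} assigns a number $f(q,p)\in[0,\infty)$ to every bounded pair on every finite set. A \emph{lossless encoding} is a Markov kernel $K$ between finite sets such that the distributions $K(\cdot\mid x)$ have disjoint supports. The metric is \emph{invariant} if $f(Kq,Kp)=f(q,p)$ for every lossless encoding $K$.
\end{definition}

A lossless encoding can be undone, so the data-processing inequality implies invariance. Any function of invariant metrics is invariant. Metrics that use a geometry on the domain, such as Wasserstein distance, are in general not invariant.

\begin{definition}[Sample Complexity and Level]
For $c\ge1$, let $m_f(N,B,\eps,c)$ be the least $m$ for which there is a possibly randomized algorithm with the following property. For every $B$-bounded instance on $\{1,\dots,N\}$, given $q_1$, $q_2$ and $m$ IID samples from $p$, with probability at least $2/3$ it returns an index $i$ such that
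\[
f(q_i,p)\le c\,f(q_{3-i},p)+\eps .
\]
The value is $\infty$ if no such $m$ exists. The \emph{level} $\lev_c(f)$ is the least integer $k\ge1$ such that $m_f(N,B,\eps,c)=O(N^{1-1/k})$ for all fixed $B\ge1$ and $\eps>0$. It is $\infty$ if no such $k$ exists.
\end{definition}

This is the definition of \citet{amms} restricted to $B$-bounded instances, and $c=1$ is strong evaluability. A majority vote reduces the failure probability to $\delta$ at the cost of a factor $O(\log(1/\delta))$. For invariant $f$, the function $m_f$ is nondecreasing in $N$, because points of probability zero may be added.

The \emph{profile} of a bounded pair is the law $\mu$ of $\log(p(x)/q(x))$ under $x\sim p$. Profiles are exactly the finitely supported probability measures on $\R$ with $\int e^{-\ell}\,d\mu(\ell)=1$. Every bounded pair is a lossless encoding of the pair obtained by merging points with equal likelihood ratio. An invariant metric is therefore an arbitrary nonnegative function of the profile, and we write $f(\mu)$. For example,
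\[
D_1(p\|q)=\int\ell\,d\mu(\ell),\qquad
D_\alpha(p\|q)=\frac1{\alpha-1}\log\int e^{(\alpha-1)\ell}\,d\mu(\ell)\quad(\alpha\ne1).
\]
We call $f$ \emph{continuous} if it extends to all compactly supported probability measures with $\int e^{-\ell}d\mu=1$, and the extension is weakly continuous on those supported in any fixed interval.

\section{Invariant Evaluation Metrics}\label{sec:invariant}

\subsection{The Sample Complexity of Evaluation}

Our first result shows that the levels account for all polynomially sublinear rates.

\begin{theorem}\label{thm:taxonomy}
Let $f$ be an invariant metric and let $c\ge1$. If $c>1$, assume that $f$ is continuous. For every integer $k\ge1$, exactly one of the following holds:
\begin{itemize}
\item $m_f(N,B,\eps,c)=O(N^{1-1/k})$ for all $B$ and $\eps$;
\item $m_f(N,B,\eps,c)=\Omega(N^{1-1/(k+1)})$ for some $B$ and $\eps$.
\end{itemize}
\end{theorem}

Thus a metric of level $2\le k<\infty$ has sample complexity $\Theta(N^{1-1/k})$ for all sufficiently large $B$ and sufficiently small $\eps$.

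\subsection{The Metrics of Each Level}

With $O(N^{1-1/k})$ samples, one can estimate
\begin{equation}\label{eq:stats}
D_1(p\|q_1)-D_1(p\|q_2)\qquad\text{and}\qquad D_j(p\|q_1),\ D_j(p\|q_2)\quad(2\le j\le k).
\end{equation}
The first quantity is the logarithm of the population perplexity ratio. The others are obtained by counting $j$-fold collisions. A sample reveals much more than these $2k-1$ numbers. For instance, it reveals the whole distribution of $q_1(x)/q_2(x)$ under $p$. The next theorem shows that \eqref{eq:stats} nevertheless governs which metrics can be evaluated.

\begin{definition}
A metric is \emph{$k$-consistent} if there are no two instances with the same values \eqref{eq:stats} such that it strictly prefers $q_1$ in one and $q_2$ in the other. It is \emph{responsive} if $f((1-\lambda)q+\lambda p,\,p)<f(q,p)$ for all $q\ne p$ and $\lambda\in(0,1]$.
\end{definition}

Every metric that is convex in $q$ and vanishes exactly at $q=p$ is responsive. So is any strictly increasing function of such a metric.

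\begin{theorem}\label{thm:classification}
Let $f$ be an invariant metric and let $k\ge1$ be an integer.
\begin{enumerate}
\item[(a)] If $\lev_1(f)\le k$, then $f$ is continuous and $f(q,p)$ is a function of $D_1(p\|q),\dots,D_k(p\|q)$.
\item[(b)] If $f$ is continuous and $k$-consistent, then $\lev_1(f)\le k$.
\item[(c)] If $f$ is responsive, then $\lev_1(f)\le k$ if and only if $f$ is continuous and $k$-consistent.
\end{enumerate}
\end{theorem}

\paragraph{Proof Sketch}
The main part is (a). Group the domain by the value of $q_1/q_2$. A sample of size $o(N^{1-1/(k+1)})$ reveals only the first $k$ moments of $p/q_1$ in each group. Suppose these moments are unchanged when the two models are exchanged. Then no algorithm can tell which model is which, so an evaluable metric must give them \emph{exactly} the same value. In terms of profiles, such a tie is a cut-and-paste move: one piece of the profile is shifted up by $z$, and a matching piece is shifted down by $z$.

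We then ask which profiles are connected by finitely many moves. The moves preserve $D_1,\dots,D_k$. They also preserve the finer quantity $\sum_\ell\mu(\{\ell\})\otimes\ell\in\R\otimes_{\mathbb Q}\R$, an analogue of the invariant of \citet{dehn} for polyhedra. Exact ties therefore do not suffice. However, when two profiles have the same $D_1,\dots,D_k$, a rounding argument concentrates the remaining discrepancy in an arbitrarily small amount of mass. The number of points and the likelihood ratios stay bounded as this mass shrinks. No fixed sample size detects it, so the two profiles have the same value of $f$. Similar small perturbations give continuity.

\medskip
\citet{amms} ask how strong evaluability relates to \emph{estimability}, where the task is to output $f(q,p)$ to within $\eps$. In our setting the gap between them is due entirely to KL divergence.

\begin{corollary}\label{cor:estimation}
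An invariant metric can be estimated on $B$-bounded pairs from $O(N^{1-1/k})$ samples, for all $B$ and $\eps$, if and only if it is continuous and is a function of $D_2,\dots,D_k$. For $k=1$ this means that it is constant.
\end{corollary}

\section{R\'enyi Divergences and $\varphi$-Divergences}\label{sec:divergences}

For a convex $\varphi:(0,\infty)\to\R$ with $\varphi(1)=0$, the $\varphi$-divergence is $f_\varphi(q,p)=\sum_xq(x)\varphi(p(x)/q(x))$. It is linear in the profile, so its level can be read off from Theorem~\ref{thm:classification}.

\begin{corollary}\label{cor:phi}
We have $\lev_1(f_\varphi)\le k$ if and only if $\varphi(r)=a\,r\log r+P(r)$ for some $a\in\R$ and some polynomial $P$ of degree at most $k$.
\end{corollary}

For example, $\chi^2$ divergence has level $2$. TV, squared Hellinger distance, Jensen--Shannon divergence and reverse KL divergence have level $\infty$.

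An approximation factor can change the level completely: $\lev_1(\TV)=\infty$, while $\lev_3(\TV)=1$ by \citet{yatracos}. This does not happen for R\'enyi divergences.

\begin{theorem}\label{thm:renyi}
For every $\alpha\in(0,\infty)$ and every $c\ge1$,
\[
\lev_c(D_\alpha)=\begin{cases}\alpha&\text{if $\alpha$ is an integer},\\ \infty&\text{otherwise}.\end{cases}
\]
\end{theorem}

The lower bound of \citet{amms} treats all orders $\alpha\ge1$ alike, and it uses likelihood ratios that grow with the sample size. Theorem~\ref{thm:renyi} shows that such rare events are the whole difficulty only at $\alpha=1$.

\section{Perplexity as a Score Function}\label{sec:perplexity}

Perplexity orders models in the same way as the score $\nll(q)=-\frac1m\sum_{i=1}^m\log q(x_i)$. At the first level, the classification is exact without the assumption of responsiveness.

\begin{theorem}\label{thm:perplexity}
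For an invariant metric $f$, the following are equivalent.
\begin{enumerate}
\item[(i)] $m_f(N,B,\eps,1)=o(\sqrt N)$ for all $B$ and $\eps$.
\item[(ii)] $m_f(N,B,\eps,1)$ is bounded in $N$ for all $B$ and $\eps$.
\item[(iii)] $f(q,p)=g(D_1(p\|q))$ for a continuous monotone function $g$ on $[0,\infty)$.
\end{enumerate}
If these conditions hold, then the $\nll$ score evaluates $f$ with a sample size independent of $N$ (with its order reversed if $g$ is nonincreasing). If they fail, then $m_f(N,B,\eps,1)=\Omega(\sqrt N)$ for some $B$ and $\eps$.
\end{theorem}

Combining this with the rare-event example of \citet{amms} settles the strong evaluability of invariant metrics in their original setting.

\begin{corollary}\label{cor:original}
If $f$ is invariant and $\sup_{N,B}m_f(N,B,\eps,1)<\infty$ for every $\eps>0$, then $f$ is constant. In particular, suppose that a data-processing divergence is finite on pairs with a common finite support and is strongly evaluable on an infinite domain. Then it is constant on those pairs.
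\end{corollary}

\paragraph{Discussion}
Evaluation faces two separate obstacles. One is rare events. The other is fine structure in the ground truth, which can affect a constant fraction of the mass and still be invisible until samples collide. Among invariant metrics, only KL divergence and its rescalings avoid the second obstacle. A truncation that protects against rare events and changes the ranking of models must therefore give something up. It must depend on the encoding, or accept an approximation factor, or use $\Omega(\sqrt N)$ samples.

\section{Open Questions}

\paragraph{Weak Evaluability}
For continuous $f$, Lemmas~\ref{lem:lower} and~\ref{lem:upper} give an exact criterion for $\lev_c(f)\le k$ in terms of moment matching. For $c>1$ we do not have a description of these metrics as explicit as Theorem~\ref{thm:classification}.

\paragraph{Metrics That Are Not Responsive}
Theorem~\ref{thm:classification}(c) assumes responsiveness, and Theorem~\ref{thm:perplexity} removes this assumption for $k=1$. Can it be removed for all $k$?

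\paragraph{Weaker Symmetries}
A metric that is invariant only under relabeling may use the absolute sizes of the probabilities, as the Brier score does. Which of these metrics are strongly evaluable with a sample size independent of $N$?

\newpage
\appendix

\section{Proofs From Section~\ref{sec:invariant}}

Throughout, $k\ge1$ is a fixed integer and $f$ is an invariant metric.

\subsection{Profiles and Arrays}

We work with finitely supported signed measures on $\R$, multiplied by convolution. Let $T^z$ be the unit mass at $z$. Then $T^0=1$ is the identity and $T^z\nu$ is the translate of $\nu$ by $z$. Write $\nu=\nu^+-\nu^-$ for the Jordan decomposition and $\|\nu\|$ for the total mass of $\nu^++\nu^-$. Define
\[
M_s(\nu)=\int e^{(s-1)\ell}\,d\nu(\ell),\qquad E(\nu)=\int\ell\,d\nu(\ell),\qquad
\cI=\{\nu: M_0(\nu)=\dots=M_k(\nu)=0\}.
\]
Each $M_s$ is multiplicative, so $\cI$ is an ideal. A profile is a measure $\mu\ge0$ with $M_0(\mu)=M_1(\mu)=1$. Every finite set containing a positive and a negative number is the support of a profile. Put
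\[
\Lambda(\mu)=\big(E(\mu),M_2(\mu),\dots,M_k(\mu)\big)\in\R^k .
\]
For a profile, this vector carries the same information as $(D_1,\dots,D_k)$. Let $\Omega$ be the set of its values over all profiles, and let $\Omega_B$ be the set of its values over profiles supported in $[-\log B,\log B]$. Both sets are convex. By Carath\'eodory's theorem, every point of $\Omega_B$ comes from such a profile with at most $k+2$ atoms, and allowing infinite supports does not enlarge $\Omega_B$.

The following facts about Chebyshev systems are classical \citep{ks}.

\begin{lemma}\label{lem:cheb}
\begin{enumerate}
\item[(i)] On any $k+1$ points there is a unique measure with prescribed values of $M_0,\dots,M_k$.
\item[(ii)] For $0<r_0<\dots<r_{k+1}$, the measure with weight $r_i/\prod_{l\ne i}(r_i-r_l)$ at $\log r_i$ lies in $\cI$. Its weights alternate in sign.
\item[(iii)] If $\theta\in\cI$ is nonzero and $E(\theta)=0$, then its weights change sign at least $k+2$ times. In particular, each of $\theta^+$ and $\theta^-$ has at least $(k+2)/2$ atoms.
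\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the invertibility of a Vandermonde matrix. Part (ii) says that a divided difference of order $k+1$ annihilates polynomials of degree at most $k$.

For (iii), consider the $(k+2)$-dimensional space spanned by $\ell$ and $e^{(j-1)\ell}$, $0\le j\le k$. For $h$ in this space, $e^\ell h'(\ell)$ is a polynomial of degree at most $k$ in $e^\ell$. By Rolle's theorem, a nonzero $h$ has at most $k+1$ zeros counted with multiplicity. Suppose $\theta$ has at most $k+1$ sign changes. Pick one point in each gap where the sign changes, and further points to the right of $\supp\theta$, for a total of $k+1$. Some nonzero $h$ vanishes at these points. They are its only zeros and they are simple. Hence $h$ or $-h$ has the same sign as $\theta$ at every atom, contradicting $\int h\,d\theta=0$.
\end{proof}

Given an instance, its \emph{class} $z$ is the set of $x\in\supp p$ with $\log(q_1(x)/q_2(x))=z$. Its \emph{array} is the family $a=(a_z)$ given by
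\[
a_z=\sum_{x\text{ in class }z}p(x)\,T^{\log(p(x)/q_1(x))}.
\]
The profiles of $(q_1,p)$ and $(q_2,p)$ are
\[
a^{(1)}=\sum_z a_z,\qquad a^{(2)}=\sum_zT^za_z .
\]
Conversely, a finite family of nonnegative measures is an array whenever these two sums are profiles. To see this, take one point for each atom $\ell$ of each $a_z$, with $p=a_z(\{\ell\})$, $q_1=e^{-\ell}p$ and $q_2=e^{-z}q_1$. In particular, convex combinations of arrays are arrays. Any two profiles $\mu,\mu'$ occur as $a^{(1)},a^{(2)}$: put mass $\mu(\{\ell\})\mu'(\{\ell'\})$ at $\ell$ in class $\ell'-\ell$.

\begin{definition}
Arrays $a,a'$ are \emph{$k$-twins} if $a_z-a'_z\in\cI$ for every $z$. They are \emph{$c$-conflicting} if, in one of the two orders, $f(a^{(1)})>c\,f(a^{(2)})$ and $f(a'^{(2)})>c\,f(a'^{(1)})$.
\end{definition}

\subsection{Twins Determine the Sample Complexity}

Since $f$ may be discontinuous, the lower bound must realize both arrays exactly.

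\begin{lemma}\label{lem:lower}
Let $a,a'$ be $k$-twins. There is $\gamma>0$ such that for all large $N$ there are models $q_1,q_2$ on $N$ points and random ground truths $p,p'$ with the following properties. The instances $(q_1,q_2,p)$ and $(q_1,q_2,p')$ always have arrays $a$ and $a'$. For $m\le\gamma N^{k/(k+1)}$, the two laws of an $m$-sample, averaged over the ground truth, are within $1/4$ in TV.

Consequently, if $c$-conflicting $k$-twins exist, then $m_f(N,B,\eps,c)=\Omega(N^{k/(k+1)})$ for some $B$ and $\eps$.
\end{lemma}

\begin{proof}
Implicit constants depend only on $a$, $a'$ and $k$. For each nonempty class, put $w_z=M_0(a_z)=M_0(a'_z)$. Define a probability law by $\rho_z(e^\ell)=e^{-\ell}a_z(\{\ell\})/w_z$, and define $\rho'_z$ from $a'_z$ in the same way. The $j$th moment of $\rho_z$ is $M_j(a_z)/w_z$, so $\rho_z$ and $\rho'_z$ share their first $k$ moments. Let the integer $S$ bound the number of classes and the support sizes of these laws, and let $R$ bound their values. Put $n=\lfloor N/S\rfloor-S^2$.

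\emph{Construction.} Choose integers $0\le n_{z,r}\le(n+S)\rho_z(r)$ with $\sum_rn_{z,r}=n$. The deficits $d_z(r)=(n+S)\rho_z(r)-n_{z,r}$ are nonnegative and sum to $S$. Define $n'_{z,r}$ and $d'_z$ from $\rho'_z$. Class $z$ consists of $n$ \emph{regular} points of $q_1$-mass $w_z/(n+S)$, together with an \emph{extra} point for each pair $(r,r')$, of $q_1$-mass
\[
\frac{w_z\,d_z(r)\,d'_z(r')}{S(n+S)}.
\]
Set $q_2=e^{-z}q_1$ on this class. At most $N$ points are used.

To define $p$, label the regular points of each class uniformly at random, with exactly $n_{z,r}$ labels equal to $r$, independently across classes. Label the extra point $(r,r')$ by $r$. Put $p(x)=r(x)q_1(x)$, where $r(x)$ is the label. Label $r$ has $q_1$-mass $w_z\rho_z(r)$ in class $z$, so the array is exactly $a$. Define $p'$ using the counts $n'_{z,r}$ and the second coordinates of the extra points.

\emph{Indistinguishability.} Let $\lambda=2\gamma N^{k/(k+1)}$, and consider a sample of size $\mathrm{Poi}(\lambda)$. Its counts can be generated as follows. Probe each point $x$ an independent $\mathrm{Poi}(\lambda Rq_1(x))$ number of times, and keep each probe with probability $r(x)/R$. The probes are independent of the labels. The probability that an extra point is probed is $O(\lambda/n)$.

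Given the probes, the labels of the $t_z$ probed regular points of class $z$ are drawn without replacement from an urn. By \citet[Theorem~4]{df}, $t$ draws with and without replacement from an urn with $n$ balls of at most $S$ colors are within $2St/n$ in TV. The color frequencies of our urn are within $O(1/n)$ of $\rho_z$. Also, $\sum_zt_z$ has expectation at most $\lambda R$. So, at a cost of $O(\lambda/n)$ in TV, we may assume that the extra points have count zero and that the regular counts are independent. A count in class $z$ then has law $\mathrm{Poi}(\tau_zr)$, with $r\sim\rho_z$ and $\tau_z=\lambda w_z/(n+S)$. The same holds for $p'$ with $\rho'_z$.

Such a count equals $i$ with probability
\[
\sum_{j\ge i}\frac{(-1)^{j-i}\tau_z^j}{i!\,(j-i)!}\int r^j\,d\rho_z(r).
\]
The terms with $j\le k$ agree for $\rho_z$ and $\rho'_z$. The two laws of one count are therefore within $\sum_{j>k}(2R\tau_z)^j/j!=O((\lambda/n)^{k+1})$ in TV. Summing over the regular points, the two count vectors are within
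\[
O\big(\lambda^{k+1}/n^k+\lambda/n\big)=O(\gamma^{k+1})+o(1).
\]
The Poisson sample has at least $m$ elements with probability $1-o(1)$, and a random subsample of size $m$ is then an IID sample. Taking $\gamma$ small proves the first claim.

If the twins conflict, let $\eps$ be smaller than both gaps and let $B$ bound the ratios in both arrays. A correct algorithm must give opposite answers under $p$ and $p'$, each with probability at least $2/3$. This requires TV distance at least $1/3$.
\end{proof}

\begin{lemma}\label{lem:upper}
If $f$ is continuous and there are no $c$-conflicting $k$-twins, then $\lev_c(f)\le k$.
\end{lemma}

\begin{proof}
Fix $B$ and $\eps$. Describe an instance by the law $\pi$ of $(t,r)=(q_2(x)/q_1(x),\,p(x)/q_1(x))$ under $x\sim q_1$. This law lies in the weakly compact set $\Pi$ of probability measures on $[B^{-2},B^2]\times[B^{-1},B]$ with $\int t\,d\pi=\int r\,d\pi=1$. The two profiles are the laws of $\log r$ and $\log(r/t)$ under $r\,d\pi$. So the two values of the metric extend to continuous functions $f_1,f_2$ on $\Pi$. Let $\Pi_i$ be the closed set where $f_i\ge cf_{3-i}+\eps$.

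\emph{Separation by moments.} We claim that there are $d$ and $\eta>0$ such that any $\pi\in\Pi_1$ and $\pi'\in\Pi_2$ differ by more than $2\eta$ in some moment $\int t^ir^j$ with $0\le i\le d$ and $0\le j\le k$. Otherwise, compactness gives $\pi\in\Pi_1$ and $\pi'\in\Pi_2$ whose moments agree for all $i\ge0$ and $0\le j\le k$. By the Weierstrass theorem,
\[
\int_{t\in J}r^j\,d\pi=\int_{t\in J}r^j\,d\pi'\qquad\text{for every interval $J$ and } 0\le j\le k .
\]
Partition the range of $t$ into short intervals. On each interval of positive mass, replace $t$ by its conditional mean, which is the same under $\pi$ and $\pi'$. Then use Carath\'eodory's theorem to replace each conditional law of $r$ by a finitely supported law on $[B^{-1},B]$ with the same first $n\ge k$ moments. The resulting measures lie in $\Pi$ and describe $k$-twins. They converge weakly to $\pi$ and $\pi'$ as $n\to\infty$ and then the mesh tends to zero. By continuity, some of these twins are $c$-conflicting. This contradiction proves the claim.

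The algorithm estimates these finitely many moments to within $\eta$. It returns $2$ if some element of $\Pi_1$ is within $\eta$ of all the estimates, and returns $1$ otherwise. By the claim, it is correct whenever the estimates are accurate.

\emph{Estimating the moments.} We have $\int t^ir^jd\pi=\sum_xt(x)^ip(x)^jq_1(x)^{1-j}$, which is known for $j=0$. Let $1\le j\le k$. The points with $q_1(x)<\tau/N$ contribute at most $\tau B^{2d+k}$, which is at most $\eta/2$ for a suitable constant $\tau$. Take a sample of size $\mathrm{Poi}(\lambda)$, with counts $X_x$. The rest of the sum has the unbiased estimator
\[
\sum_{x:\,q_1(x)\ge\tau/N}t(x)^i\,\frac{X_x(X_x-1)\cdots(X_x-j+1)}{\lambda^jq_1(x)^{j-1}} .
\]
The $j$th falling factorial of a Poisson variable with mean $y$ has variance
\[
\sum_{s=1}^j\binom js^2s!\,y^{2j-s}=O(y^{2j-1}+y^j).
\]
Since $p\le Bq_1$, the variance of the estimator is
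\[
O\bigg(\sum_{x:\,q_1(x)\ge\tau/N}\Big(\frac{q_1(x)}{\lambda}+\frac{q_1(x)^{2-j}}{\lambda^j}\Big)\bigg)
=O\Big(\frac1\lambda+\frac{N^{j-1}}{\lambda^j}\Big),
\]
with constants independent of $N$. For $\lambda=CN^{1-1/k}$ and $C\ge1$, this is $O(1/C)$. For large $C$, Chebyshev's inequality makes all estimates accurate with probability at least $0.9$. By Markov's inequality, $\lceil10\lambda\rceil$ samples suffice to produce the Poisson sample with probability at least $0.9$.
\end{proof}

\subsection{Scissors Congruence of Profiles}

\begin{definition}
A \emph{move} is a finite list of pairs $(z_i,\nu_i)$ with $z_i\in\R$ and $M_0(\nu_i)=0$. Its \emph{demand} and \emph{effect} are
\[
\Delta=\sum_i\big(\nu_i^++T^{z_i}\nu_i^-\big),\qquad \theta=\sum_i(T^{z_i}-1)\nu_i .
\]
It \emph{applies} to a profile $\mu$ if $\Delta\le\mu$, and its \emph{result} is then
\[
\mu+\theta=(\mu-\Delta)+\sum_i\big(T^{z_i}\nu_i^++\nu_i^-\big).
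\]
It is \emph{balanced} if every $\nu_i$ lies in $\cI$.
\end{definition}

The result is nonnegative and $M_0(\theta)=M_1(\theta)=0$, so it is a profile. The move $(z_i,-\nu_i)$ applies to the result and restores $\mu$. Write $\mu\sim\mu'$ if finitely many balanced moves lead from $\mu$ to $\mu'$. The effects of balanced moves form the real vector space
\[
\cV=\operatorname{span}\{(T^z-1)\nu: z\in\R,\ \nu\in\cI\}.
\]
For every $\nu$ we have
\begin{equation}\label{eq:effect}
E\big((T^z-1)\nu\big)=zM_1(\nu),\qquad M_j\big((T^z-1)\nu\big)=(e^{(j-1)z}-1)M_j(\nu).
\end{equation}
In particular, balanced moves preserve $\Lambda$.

A move that applies to $\mu$ defines two arrays, where contributions to the same class are added:
\begin{equation}\label{eq:arrays}
\begin{array}{c|ccc}
&\text{class }0&\text{class }z_i&\text{class }-z_i\\ \hline
a&\mu-\Delta&\nu_i^+&T^{z_i}\nu_i^-\\
a'&\mu-\Delta&\nu_i^-&T^{z_i}\nu_i^+
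\end{array}
\end{equation}
They satisfy $a^{(1)}=a'^{(2)}=\mu$ and $a^{(2)}=a'^{(1)}=\mu+\theta$. If the move is balanced, they are $k$-twins.

Call a profile \emph{flexible} if it has at least $(k+2)/2$ atoms. The next lemma shows that a flexible profile can send mass to any location.

\begin{lemma}\label{lem:spread}
Let $\mu$ be flexible and let $C\ge1$. There is $C'$ such that for every $F\subset[-C,C]$ with $|F|\le C$ there is a profile $\mu_F\sim\mu$ with the following properties. It has at most $C'$ atoms, all in $[-C',C']$, and it gives mass at least $1/C'$ to every point of $F\cup\supp\mu$.
\end{lemma}

\begin{proof}
Let $A=\supp\mu$, let $g$ be the least distance between two points of $A$, and let $Z=\{z:g/3\le|z|\le2g/3\}$. For $z\in Z$, the sets $A$ and $A-z$ interlace, and together they have at least $k+2$ points. By Lemma~\ref{lem:cheb}(ii), every $k+2$ consecutive points among them carry an element of $\cI$ that is positive at the points of $A$ and negative at those of $A-z$. Let $\nu_z$ be the sum of these elements. Then $\supp\nu_z^+=A$ and $\supp\nu_z^-=A-z$. Since $Z$ is compact, the absolute weights of $\nu_z$ lie between two positive constants that do not depend on $z$.

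Suppose the current profile gives mass at least $b$ to each point of a translate $A+y$. For a small constant $\kappa>0$, the balanced move $(z,\kappa bT^y\nu_z)$ has its demand supported on $A+y$, with weights at most $b/2$. Applying it leaves every atom at least half of its mass. It creates atoms only in $A+y\pm z$, and it gives mass at least $\kappa'b$ to each point of $A+y+z$. Here $\kappa$ and $\kappa'>0$ depend only on $A$ and $k$.

The set $Z+Z$ contains $[-g/3,g/3]$. So a number of such steps bounded in terms of $A$ and $C$ carries a translate of $A$ over each point of $F$ in turn. All the required bounds follow.
\end{proof}

\begin{lemma}\label{lem:congruence}
If $\mu$ and $\mu'$ are flexible profiles and $\mu'-\mu\in\cV$, then $\mu\sim\mu'$.
\end{lemma}

\begin{proof}
Fix a balanced move with effect $\mu'-\mu$, and let $\Delta$ be its demand. By Lemma~\ref{lem:spread}, there is $\tilde\mu\sim\mu$ whose support contains that of $\Delta$. Choose an integer $n$ with $\Delta\le n\tilde\mu$. For $0\le i<n$, the move scaled by $1/(2n)$ applies to
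\[
\tfrac12\tilde\mu+\tfrac12\Big(\big(1-\tfrac in\big)\mu+\tfrac in\mu'\Big)
\]
and replaces $i$ by $i+1$. The moves between $\mu$ and $\tilde\mu$, scaled by $1/2$, still apply in the presence of additional mass. Hence
\[
\mu\ \sim\ \tfrac12\tilde\mu+\tfrac12\mu\ \sim\ \tfrac12\tilde\mu+\tfrac12\mu'\ \sim\ \tfrac12\mu+\tfrac12\mu' .
\]
By symmetry, $\mu'\sim\frac12\mu+\frac12\mu'$ as well.
\end{proof}

\subsection{The Form of an Evaluable Metric}

In this subsection we assume:
\begin{equation}\tag{H}\label{eq:H}
m_f(N,B,\eps,1)<\infty\text{ for all }N,B,\eps,\text{ and there are no $1$-conflicting $k$-twins.}
\end{equation}

\begin{lemma}\label{lem:ties}
Assume \eqref{eq:H}.
\begin{enumerate}
\item[(i)] If $\mu\sim\mu'$, then $f(\mu)=f(\mu')$.
\item[(ii)] For every integer $C$ and every $\eps>0$ there is $\eta>0$ with the following property. Suppose a move with at most $C$ pairs and with effect $\theta$ applies to $\mu$. Suppose that $\mu$ and each $\nu_i$ have at most $C$ atoms, and that these atoms and the shifts $z_i$ lie in $[-C,C]$. If $\sum_i\|\nu_i\|\le\eta$, then $|f(\mu+\theta)-f(\mu)|\le\eps$.
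\end{enumerate}
\end{lemma}

\begin{proof}
If a balanced move changed the value of $f$, the arrays \eqref{eq:arrays} would be $1$-conflicting $k$-twins. This proves (i).

For (ii), we realize the arrays \eqref{eq:arrays} with the same two models on a small domain. Use one point for each atom of $\mu-\Delta$, with $q_1=q_2$ and $p=p'$ there. Every other nonzero column of \eqref{eq:arrays} consists of a class $z$ and two measures $\beta,\beta'$ with $M_0(\beta)=M_0(\beta')=:w>0$. For each pair of atoms $(\ell,\ell')$ of these measures, use a point with
\[
q_1=e^{-\ell-\ell'}\beta(\{\ell\})\beta'(\{\ell'\})/w,\qquad q_2=e^{-z}q_1,\qquad p=e^\ell q_1,\qquad p'=e^{\ell'}q_1 .
\]
The instances $(q_1,q_2,p)$ and $(q_1,q_2,p')$ have arrays $a$ and $a'$. They use at most $N=C+2C^3$ points and are $e^{2C}$-bounded. Moreover, $\TV(p,p')\le\sum_i\|\nu_i\|$.

Let $m=m_f(N,e^{2C},\eps,1)$ and $\eta=1/(4m+4)$. The two laws of an $m$-sample are within $1/4$ in TV. If $|f(\mu+\theta)-f(\mu)|>\eps$, the two instances require opposite answers, which is impossible.
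\end{proof}

\begin{proposition}\label{prop:rigid}
Assume \eqref{eq:H}. If two profiles satisfy $\Lambda(\mu)=\Lambda(\mu')$, then $f(\mu)=f(\mu')$.
\end{proposition}

\begin{proof}
Suppose $\theta=\mu'-\mu$ is nonzero. We have $\theta\in\cI$ and $E(\theta)=0$. Since $\theta^-\le\mu$ and $\theta^+\le\mu'$, both profiles are flexible by Lemma~\ref{lem:cheb}(iii). Write $\theta=\sum_iw_iT^{\ell_i}$, so that
\[
\sum_iw_i=0,\qquad\sum_iw_i\ell_i=0 .
\]
Below, $\equiv$ denotes equality modulo $\cV$.

\emph{Step 1: an additive map.} By Lemma~\ref{lem:cheb}(i), there is $\zeta$ with $M_1(\zeta)=1$ and $M_j(\zeta)=0$ for the other $j\in\{0,\dots,k\}$. Put $\xi(z)=(T^z-1)\zeta$. By \eqref{eq:effect}, $\xi(z)\in\cI$. Therefore
\[
\xi(z+z')-\xi(z)-\xi(z')=(T^z-1)\,\xi(z')\in\cV,
\]
so $\xi$ is additive modulo $\cV$.

The measure $1-\zeta$ has total mass zero, so it is a linear combination of measures $T^z-1$. Since $\theta\in\cI$, it follows that $(1-\zeta)\theta\in\cV$. Using $\sum_iw_i=0$, we get
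\[
\theta\equiv\theta\zeta=\sum_iw_i\,\xi(\ell_i).
\]

\emph{Step 2: rounding.} For a positive integer $n$, put
\[
b_{n,i}=nw_i-\lfloor nw_i\rfloor\in[0,1),\qquad y_n=\sum_i\lfloor nw_i\rfloor\ell_i .
\]
Because $\sum_iw_i\ell_i=0$, we have $y_n=-\sum_ib_{n,i}\ell_i$, so $y_n$ is bounded uniformly in $n$. Additivity gives $\sum_i\lfloor nw_i\rfloor\xi(\ell_i)\equiv\xi(y_n)$, and hence
\[
\theta\equiv\theta_n:=\frac1n\Big(\xi(y_n)+\sum_ib_{n,i}\,\xi(\ell_i)\Big).
\]
Now $\theta_n$ is the effect of the move consisting of $(y_n,\zeta/n)$ and the pairs $(\ell_i,b_{n,i}\zeta/n)$. Its length, its numbers of atoms, their locations and its shifts are bounded uniformly in $n$. The total norm of its measures is $O(1/n)$. Let $\Delta_n$ be its demand.

\emph{Step 3: one small move.} Apply Lemma~\ref{lem:spread} with $F=\supp\Delta_n$ to obtain $\mu_n\sim\mu$, with a constant $C'$ independent of $n$. For large $n$ we have $\Delta_n\le\mu_n/2$. So the move applies to $\mu_n$, and its result $\mu_n+\theta_n\ge\mu_n/2$ is flexible. Furthermore,
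\[
\mu'-(\mu_n+\theta_n)=(\theta-\theta_n)+(\mu-\mu_n)\in\cV .
\]
Lemma~\ref{lem:congruence} gives $\mu'\sim\mu_n+\theta_n$. By Lemma~\ref{lem:ties}(i),
\[
f(\mu')-f(\mu)=f(\mu_n+\theta_n)-f(\mu_n).
\]
The right side tends to zero by Lemma~\ref{lem:ties}(ii), and the left side does not depend on $n$.
\end{proof}

Under \eqref{eq:H} we may therefore write $f=G\circ\Lambda$ for a function $G$ on $\Omega$.

\begin{proposition}\label{prop:continuous}
Assume \eqref{eq:H}. If $\mu$ is flexible, then $\Lambda(\mu)$ is an interior point of $\Omega$ and $G$ is continuous there. Moreover, the restriction of $G$ to each $\Omega_B$ is continuous. Hence $f$ is continuous.
\end{proposition}

\begin{proof}
Let $\mu$ be flexible. By Lemma~\ref{lem:spread}, we may assume that its support contains $\{0,\dots,k+1\}$, without changing $\Lambda(\mu)$. By \eqref{eq:effect} and Lemma~\ref{lem:cheb}(i), for each $v\in\R^k$ there is a measure $\nu_v$ on $\{0,\dots,k\}$, linear in $v$, with $M_0(\nu_v)=0$ and $\Lambda((T^1-1)\nu_v)=v$. For small $v$ the move $(1,\nu_v)$ applies to $\mu$, so $\Lambda(\mu)+v\in\Omega$. By Lemma~\ref{lem:ties}(ii), $G(\Lambda(\mu)+v)\to G(\Lambda(\mu))$ as $v\to0$.

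Next let $v_n\to v_\infty$ in $\Omega_B$. For $n\le\infty$, represent $v_n$ by a profile $\mu_n$ with at most $k+2$ atoms in $[-\log B,\log B]$. For $0<w<1/(2k)$, the measure
\[
\beta_w=1+w\sum_{z=1}^k(T^z-1)(1-e^{-z}T^{-z})
\]
is a profile with $2k+1$ atoms. The pairs $(z,\,w(1-e^{-z}T^{-z})\mu_n)$, for $z=1,\dots,k$, form a move with demand at most $2kw\mu_n$. It takes $\mu_n$ to the convolution $\beta_w\mu_n$. Given $\eps>0$, Lemma~\ref{lem:ties}(ii) provides a single $w$ such that
\[
|f(\beta_w\mu_n)-f(\mu_n)|\le\eps\qquad\text{for all }n\le\infty .
\]
Under convolution of profiles, $E$ adds and each $M_j$ multiplies. So $\Lambda(\beta_w\mu_n)\to\Lambda(\beta_w\mu_\infty)$. The profile $\beta_w\mu_\infty$ is flexible, so $f(\beta_w\mu_n)\to f(\beta_w\mu_\infty)$ by the first part. Thus $\limsup_n|G(v_n)-G(v_\infty)|\le2\eps$, and $G$ is continuous on $\Omega_B$. Finally, $G\circ\Lambda$ is the required extension of $f$ to compactly supported measures.
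\end{proof}

\subsection{Proofs of the Main Statements}

\begin{proof}[Proof of Theorem~\ref{thm:taxonomy}]
The two alternatives exclude each other. Suppose the second fails. By Lemma~\ref{lem:lower}, there are no $c$-conflicting $k$-twins. Also $m_f(N,B,\eps,c)$ is always finite, since it is nondecreasing in $N$. If $c=1$, then \eqref{eq:H} holds and $f$ is continuous by Proposition~\ref{prop:continuous}. If $c>1$, then $f$ is continuous by assumption. In both cases Lemma~\ref{lem:upper} gives the first alternative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
(a) If $\lev_1(f)\le k$, then \eqref{eq:H} holds by Lemma~\ref{lem:lower} and monotonicity in $N$. Apply Propositions~\ref{prop:rigid} and~\ref{prop:continuous}.

(b) For every array,
\begin{gather*}
E(a^{(2)})-E(a^{(1)})=\sum_zzM_1(a_z),\\
M_j(a^{(1)})=\sum_zM_j(a_z),\qquad
M_j(a^{(2)})=\sum_ze^{(j-1)z}M_j(a_z).
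\end{gather*}
So $k$-twins have the same values \eqref{eq:stats}, and they cannot be $1$-conflicting for a $k$-consistent metric. Apply Lemma~\ref{lem:upper}.

(c) It remains to show that a responsive $f$ with $\lev_1(f)\le k$ is $k$-consistent. Write $f=G\circ\Lambda$ and $\be=(1,0,\dots,0)$. If consistency fails, there are $u,v\in\Omega$ and $s\ne0$ such that $u+s\be$ and $v+s\be$ lie in $\Omega$ and the function
\[
h(\tau)=G(v+\tau s\be)-G(u+\tau s\be)
\]
satisfies $h(0)>0>h(1)$. Both segments lie in some $\Omega_B$, so $h$ is continuous on $[0,1]$. Let $\tau_0\in(0,1)$ be its first zero, and put $u_0=u+\tau_0s\be$ and $v_0=v+\tau_0s\be$.

Profiles representing the two ends of either segment differ by a nonzero element of $\cI$. By Lemma~\ref{lem:cheb}(i), their proper mixtures have at least $k+2$ atoms. By Proposition~\ref{prop:continuous}, the points of the two open segments are interior points of $\Omega$ at which $G$ is continuous.

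Fix a profile $\beta$ with $k+2$ atoms. By Lemma~\ref{lem:cheb}(ii) and (iii), these atoms carry some $\theta\in\cI$ with $E(\theta)=1$. Since $u_0$ and $v_0$ are interior, there is $w\in(0,1)$ such that, for all $v'$ near $v_0$, we can write
\[
u_0=\Lambda\big(w\beta+(1-w)\mu\big),\qquad v'=\Lambda\big(w\beta+(1-w)\mu'\big)
\]
with profiles $\mu,\mu'$. Take an array with profiles $\mu,\mu'$, scale it by $1-w$, and add $w\beta$ to class $0$. If $w\beta+\sigma\theta\ge0$, then adding $\sigma\theta$ to class $0$ produces a $k$-twin. The two arrays represent $(u_0,v')$ and $(u_0+\sigma\be,v'+\sigma\be)$.

Fix such a $\sigma$ of the form $-\tau s$ with $0<\tau<\tau_0$. Then $G(v_0+\sigma\be)>G(u_0+\sigma\be)$. By responsiveness, there are $v'$ arbitrarily close to $v_0$ with $G(v')<G(v_0)=G(u_0)$. For $v'$ close enough, we still have $G(v'+\sigma\be)>G(u_0+\sigma\be)$. The twins are then $1$-conflicting, contrary to \eqref{eq:H}.
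\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:estimation}]
An estimator gives an evaluation algorithm with the same order of sample size. So $f$ is continuous by Theorem~\ref{thm:classification}(a). Two profiles with the same $M_2,\dots,M_k$, each placed in class $0$, are $k$-twins. By Lemma~\ref{lem:lower}, they cannot be distinguished from $O(N^{1-1/k})$ samples, so they have the same value of $f$.

Conversely, let $f$ be continuous and determined by $M_2,\dots,M_k$. By compactness, it is a uniformly continuous function of these moments on $B$-bounded pairs. The proof of Lemma~\ref{lem:upper} estimates them to any fixed accuracy from $O(N^{1-1/k})$ samples.
\end{proof}

\section{Proofs From Section~\ref{sec:divergences}}

\begin{proof}[Proof of Corollary~\ref{cor:phi}]
We have $f_\varphi(\mu)=\int e^{-\ell}\varphi(e^\ell)\,d\mu(\ell)$, which extends to a linear functional on signed measures. Suppose $\lev_1(f_\varphi)\le k$, and let $\theta\in\cI$ satisfy $E(\theta)=0$. Choose a profile $\mu$ whose support contains that of $\theta$. For small $w>0$, the measure $\mu+w\theta$ is a profile with the same $\Lambda$. By Theorem~\ref{thm:classification}(a), the functional vanishes on $\theta$. It thus vanishes on the common kernel of $E,M_0,\dots,M_k$, so it is a linear combination of them. Evaluating it at $T^{\log r}$ gives the stated form of $\varphi$.

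Conversely, if $\varphi$ has this form, then $f_\varphi$ is continuous and $f_\varphi(q_1,p)-f_\varphi(q_2,p)$ is a function of \eqref{eq:stats}. Apply Theorem~\ref{thm:classification}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
For integer $\alpha$, Theorem~\ref{thm:classification}(b) gives $\lev_c(D_\alpha)\le\lev_1(D_\alpha)\le\alpha$. Now fix $k\ge1$ with $\alpha\notin\{1,\dots,k\}$. We find a balanced move from some $\mu$ to some $\mu'$ with $D_\alpha(\mu)>cD_\alpha(\mu')$. The arrays \eqref{eq:arrays} are then $c$-conflicting $k$-twins, so Lemma~\ref{lem:lower} gives $\lev_c(D_\alpha)>k$. This proves the theorem.

Let $\nu\in\cI$ be the measure of Lemma~\ref{lem:cheb}(ii) with $r_i=L^{i-1}$, scaled so that its weight at $\log r_1=0$ has absolute value $1$. Put $t_i(s)=|\nu(\{\log r_i\})|\,r_i^{s-1}$. As $L\to\infty$, we have $\prod_{l\ne i}|r_i-r_l|=(1+o(1))\,r_i^i\prod_{l>i}r_l$, and therefore
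\begin{equation}\label{eq:ratio}
t_{i+1}(s)/t_i(s)=(1+o(1))L^{s-i}\qquad(0\le i\le k).
\end{equation}
At $s=\alpha$ none of these exponents is zero. So the term with index $i^*=\min\{\lceil\alpha\rceil,k+1\}$ dominates the sum of all the others. Choose the sign of $\nu$ so that atom $i^*$ is negative. Then
\begin{equation}\label{eq:dominant}
M_\alpha(\nu^+)/M_\alpha(\nu^-)\to0\qquad\text{as }L\to\infty .
\end{equation}

\emph{Case $\alpha>1$.} Fix $L$ with $M_\alpha(\nu^-)>cM_\alpha(\nu^+)$, and define the linear functional
\[
\Psi=\frac{M_\alpha-\alpha M_1+(\alpha-1)M_0}{\alpha-1}.
\]
On profiles, $D_\alpha=\frac1{\alpha-1}\log(1+(\alpha-1)\Psi)$. Also $\Psi(T^y)=O(y^2)$ as $y\to0$. Put $\Delta=\nu^++T^z\nu^-$ and $\Delta'=T^z\nu^++\nu^-$. As $z\to\infty$,
\[
(\alpha-1)e^{-(\alpha-1)z}\Psi(\Delta)\to M_\alpha(\nu^-),\qquad
(\alpha-1)e^{-(\alpha-1)z}\Psi(\Delta')\to M_\alpha(\nu^+).
\]
Fix $z$ with $\Psi(\Delta)>c\Psi(\Delta')$. For small $w>0$, define $b$ and $y$ by $b=1-wM_1(\Delta)$ and $be^{-y}=1-wM_0(\Delta)$. Then $y=O(w)$ and $\mu=bT^y+w\Delta$ is a profile. The balanced move $(z,w\nu)$ takes it to $\mu'=bT^y+w\Delta'$. We have
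\[
D_\alpha(\mu)=w\Psi(\Delta)+O(w^2),\qquad D_\alpha(\mu')=w\Psi(\Delta')+O(w^2),
\]
so a small $w$ works.

\emph{Case $\alpha<1$.} Here $i^*=1$, and $\nu^-$ consists of the atoms with odd index. By \eqref{eq:ratio}, $M_s(\nu^-)\to1$ for $s\in\{0,\alpha,1\}$. Put $z=L$ and $\tilde\nu=bT^y\nu\in\cI$, where $b>0$ and $y$ are chosen so that
\[
M_1(\tilde\nu^\pm)=\frac12,\qquad M_0(\tilde\nu^\pm)=\frac1{1+e^{-z}} .
\]
As $L\to\infty$, both $b$ and $e^y$ tend to $1/2$. So $M_\alpha(\tilde\nu^-)\to2^{-\alpha}$, and $M_\alpha(\tilde\nu^+)\to0$ by \eqref{eq:dominant}. The measure $\mu=\tilde\nu^++T^z\tilde\nu^-$ is a profile, and the balanced move $(z,\tilde\nu)$ takes it to $\mu'=T^z\tilde\nu^++\tilde\nu^-$. We have
\[
M_\alpha(\mu)=M_\alpha(\tilde\nu^+)+e^{-(1-\alpha)z}M_\alpha(\tilde\nu^-)\to0,\qquad
M_\alpha(\mu')\ge M_\alpha(\tilde\nu^-)\to2^{-\alpha}.
\]
Thus $D_\alpha(\mu)\to\infty$ while $D_\alpha(\mu')$ stays bounded, and a large $L$ works.
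\end{proof}

\section{Proofs From Section~\ref{sec:perplexity}}

\begin{proof}[Proof of Theorem~\ref{thm:perplexity}]
Theorem~\ref{thm:taxonomy} with $k=1$ shows that (i) and (ii) are equivalent. It also gives the lower bound when they fail.

Assume (ii). For $k=1$ we have $\Omega=[0,\infty)$, and the sets $\Omega_B$ are intervals that start at $0$ and exhaust it. By Theorem~\ref{thm:classification}(a), $f=g(D_1)$ with $g$ continuous. Suppose $g$ is not monotone. Then it has a positive increment over one interval and a negative increment over another. Cross both intervals in steps of a small length $h\in(0,1)$. By continuity, this gives $u,v\ge0$ with
\[
g(u)<g(u+h),\qquad g(v)>g(v+h).
\]
Let $\bar a$ be the array of an instance with $q_1=p$ and $D_1(p\|q_2)=1$. Choose profiles $\mu,\mu'$ with $E(\mu)=u/(1-h)$ and $E(\mu')=v/(1-h)$. Form $a$ by adding $(1-h)\mu$ to class $0$ of $h\bar a$, and form $a'$ in the same way from $\mu'$. All profiles have $M_0=M_1=1$, so $a$ and $a'$ are $1$-twins. The KL divergences of the two models are $(u,u+h)$ in $a$ and $(v,v+h)$ in $a'$. The twins are therefore $1$-conflicting, and Lemma~\ref{lem:lower} contradicts (ii). This proves (iii).

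Assume (iii), with $g$ nondecreasing; the other case is symmetric. On $B$-bounded instances, both divergences lie in $[0,\log B]$. Choose $\eta>0$ so that $g$ changes by at most $\eps$ on subintervals of length $\eta$ in this range. The difference $\nll(q_1)-\nll(q_2)$ is an average of $m$ IID terms in $[-2\log B,2\log B]$, with mean $D_1(p\|q_1)-D_1(p\|q_2)$. By Hoeffding's inequality, it is within $\eta$ of its mean with probability at least $1-\delta$ once
\[
m\ge\frac{8\log^2B}{\eta^2}\log\frac2\delta .
\]
On this event, the model with the smaller score has KL divergence at most $\eta$ above the other. Its value of $f$ is then at most $\eps$ above the other. This proves (ii) and the claim about the $\nll$ score.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
By Theorem~\ref{thm:perplexity}, $f=g(D_1)$. Suppose $g(d)\ne g(0)$ for some $d>0$, and fix $\eps<|g(d)-g(0)|$. Following \citet{amms}, let
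\[
q_1=(1-\eta-\eta e^{-L},\ \eta e^{-L},\ \eta),\qquad q_2=(1-\eta-\eta e^{-L},\ \eta,\ \eta e^{-L}).
\]
Their KL divergence in either direction is $\eta L(1-e^{-L})$. For each $\eta\in(0,1/2)$, choose $L>0$ so that this equals $d$. The ground truths $p=q_1$ and $p=q_2$ require opposite answers, and $\TV(q_1,q_2)\le\eta$. So at least $1/(3\eta)$ samples are needed. Letting $\eta\to0$ contradicts the uniform bound, so $g$ is constant.

For the last statement, an evaluation algorithm on an infinite domain handles every bounded instance on every finite subset with the same sample size. The first statement therefore applies.
\end{proof}

\end{document}
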